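# Hard and easy axes of the $p$-spin glass spherical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the free energy of a single sample of the rotation-invariant pure $p$-spin spherical model, $p\ge3$, depends on the direction of a magnetic field of fixed strength. For every temperature and every non-zero field we compute the large-$N$ limits of its maximum and minimum over all directions. We prove that the maximum, which is a max–min problem, is approached exactly when the field points to a configuration of nearly maximal zero-field energy. The minimum is approached exactly when it points to a near ground state. Both values come from a one-dimensional minimization, whose input is given by Rammal's construction. At positive temperature and weak field $h$, the maximum exceeds the typical value by a term of order $h^p$. At zero temperature we find the saturation field of the hardest direction and the covering radius of the energy sublevel sets.

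## I. Rare samples and rare field directions

A mean-field spin glass is isotropic on average, but an individual sample is not. The theory of large deviations suggests that this anisotropy is extensive. Its central object is

$$G(k)=\lim_{N\to\infty}-\frac1{\beta N}\log\mathbb E\,Z_N^k, \tag{1}$$

whose Legendre transform describes exponentially rare values of the free energy. Pastore, Di Gioacchino and Rotondo [1] evaluated it with replicas for the spherical $p$-spin model [2]. In zero field they found that $G(k)/k$ is constant below a critical $k$, as in Rammal's geometrical construction [3], so that deviations above the typical free energy are more than exponentially rare. In a field they found that the construction fails and that these deviations are only exponentially rare.

The second finding raises a question about one sample. A field of given strength has exponentially many directions, and all of them see the same ensemble of disorder. Values that are exponentially rare in the ensemble may therefore be present in almost every sample. *How large and how small can the free energy of a typical sample be made by rotating the field, and which directions achieve this?* As in magnetism, we call a direction of maximal free energy a *hard axis*, and one of minimal free energy an *easy axis*.

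Earlier work on rare events treats the field as fixed or random. For $p=2$, Fyodorov and Le Doussal [4] and Dembo and Zeitouni [5] studied the ground state energy in a Gaussian field, in [5] also at fixed couplings. Lacroix-A-Chez-Toine, Fyodorov and Le Doussal [6] extended the replica calculation to general spherical models and found that the rate function becomes infinite beyond a wall. Rigorous results on ground state deviations include those of Huang and Sellke [7] and of Chen *et al.* [8].

Closest to our methods is the TAP approach [9], in the form proved by Subag [10,11]. It expresses the free energy as a minimum over magnetizations. The easy axis only adds a second minimization, and follows rather directly from that theory. The hard axis is a maximum of a minimum, with no concavity in the outer variable and no convexity in the inner one. We know of no previous treatment of it for $p\ge3$.

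In this manuscript we solve both problems for the rotation-invariant pure model with $p\ge3$, at any temperature and any field strength $h>0$. If $-E_0$ is the zero-field ground state energy per spin, the extreme free energies converge to

$$f_{\rm hard}=\min_{0\le m\le1}\big[E_0m^p-hm+\varphi(m)\big],\qquad f_{\rm easy}=\min_{0\le m\le1}\big[-E_0m^p-hm+\varphi(m)\big]. \tag{2}$$

Here $m$ is the magnetization along the field, and $\varphi$ is the explicit function given by (12) and (13) below. The hard axes are the highest points of the zero-field landscape, whatever the temperature and the field. The reason is that such a point does two things at once, for every $m>0$. It maximizes the energy at the center of the sphere of configurations with magnetization $m$, and it cancels the random field acting on that sphere.

Section II defines the model and bounds the free energy at fixed magnetization. Section III proves (2), compares it with the ensemble deviations, and treats weak fields and zero temperature. Section IV lists open directions. Appendix A concerns the Rammal construction, and Appendix B proves the bound needed for the easy axis.

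## II. Free energy of the $p$-spin spherical model at fixed magnetization

Fix $p\ge3$. On the sphere $|\sigma|^2=N$ let

$$H_p(\sigma)=-N^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^NJ_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}, \tag{3}$$

with independent standard Gaussian couplings. The covariance is exactly the one used in the replica calculation of [1], with $J^2=2$. Unlike the Hamiltonian written there, (3) includes repeated indices, which makes its law rotation invariant. All our statements concern (3).

Let $S$ be the unit sphere of $\mathbb R^N$ and put $u(x)=H_p(\sqrt Nx)/N$, so that $\mathbb E\,u(x)u(y)=(x\cdot y)^p/N$. For a function $V$ on a sphere with its uniform probability measure, and for a field direction $e\in S$, define

$$F_\beta[V]=-\frac1{\beta N}\log\int e^{-\beta NV},\qquad F_\infty[V]=\min V,\qquad f_N(e)=F_\beta\big[x\mapsto u(x)-h\,e\cdot x\big]. \tag{4}$$

The usual uniform field is $e=(1,\dots,1)/\sqrt N$. We allow $\beta\in(0,\infty]$ and often drop it from the notation. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ depend only on $p,\beta,h$.

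The functional $F$ is concave, and it changes by at most $\sup|V-V'|$ when $V$ is replaced by $V'$. If $V$ is Gaussian with pointwise variance at most $v$, Gaussian concentration gives $\mathbb P(\pm(F-\mathbb EF)>t)\le e^{-t^2/2v}$. For $r\le1$, the sphere has an $r$-net of at most $(3/r)^N$ points, so a cap of radius $r$ has measure at least $(r/3)^N$. Hence, if $V$ is $L$-Lipschitz and $\beta\ge1$,

$$F_\infty[V]\le F_\beta[V]\le F_\infty[V]+\frac{L+\log3\beta}{\beta}. \tag{5}$$

The operator norm of a Gaussian tensor is $O(\sqrt N)$, both w.h.p. and in $L^2$. In particular, the event $\mathcal G$ that $u$ and its first three derivatives are bounded by a suitable constant $C$ on the unit ball holds w.h.p.

We use three further published results.

* **Extremes** [12,13]. Let $E_\infty=2\sqrt{(p-1)/p}$, and let $\rho$ be the semicircle law on $[-pE_\infty,pE_\infty]$. The complexity
$$\Theta(E)=\tfrac12-\tfrac12\log p-\tfrac12E^2+\int\log|pE-\lambda|\,\rho(d\lambda) \tag{6}$$
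has a unique zero $E_0$ in $(E_\infty,\infty)$. Both $\max u$ and $-\min u$ converge to $E_0$ in probability.

* **The Crisanti–Sommers formula** [2,14,15]. Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Let $V$ be a centered Gaussian field with covariance $\xi(\tau\cdot\tau')/N$ on a unit sphere of dimension $N-O(1)$. For $\beta<\infty$, $\mathbb EF_\beta[V]$ converges to $b[\xi]$, where
$$-\beta\,b[\xi]=\inf_\nu\Big\{\frac{\beta^2}2\int\big(\xi(1)-\xi(q)\big)\nu(dq)+\frac12\int_0^{\hat q}\frac{dq}{\hat\nu(q)}+\frac12\log(1-\hat q)\Big\}. \tag{7}$$
Here $\nu$ is a probability measure on $[0,\hat q]$ for some $\hat q<1$, and $\hat\nu(q)=\int_q^1\nu([0,t])\,dt$. The infimum is attained. The minimizer is supported on the maximizers in $[0,1)$ of the function $\Gamma$ defined by $\Gamma''=\beta^2\xi''-\hat\nu^{-2}$, $\Gamma'(0)=\beta^2\xi'(0)$ and $\Gamma(0)=0$ [14, Prop. 2.1]. By (5), the limit $b[\xi]$ also exists at $\beta=\infty$, and it is the limit of the finite-$\beta$ values.

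* **The Paouris–Valettas inequality** [16]. If $X$ is a square-integrable convex function of independent standard Gaussians, then
$$\mathbb P\big(X<\mathbb EX-t\sqrt{\operatorname{Var}X}\big)\le e^{-t^2/1000},\qquad t>1. \tag{8}$$

### A. From latitudes to the Rammal function

Fix $e\in S$ and write $x=me+x_\perp$ with $m=e\cdot x$. Grouping the terms of $u$ by their degree in $x_\perp$ gives

$$u(x)=m^pu(e)+m^{p-1}g_e\cdot x_\perp+R_e(x). \tag{9}$$

Here $g_e$ is the spherical gradient at $e$, and $R_e$ collects the degrees at least two. In a basis containing $e$, the three terms involve disjoint sets of couplings, so they are independent. The coordinates of $g_e$ have variance $p/N$, and

$$\mathbb E\,R_e(x)R_e(x')=\frac1N\sum_{\ell=2}^p\binom p\ell(mm')^{p-\ell}(x_\perp\cdot x'_\perp)^\ell. \tag{10}$$

The *latitude* $m$ around $e$ consists of the points $me+\sqrt{1-m^2}\,\tau$, with $\tau$ a unit vector orthogonal to $e$. The restriction $R_{e,m}(\tau)$ of $R_e$ to it has covariance $\xi_m(\tau\cdot\tau')/N$, where

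$$\xi_m(q)=\big(m^2+(1-m^2)q\big)^p-m^{2p}-p\,m^{2p-2}(1-m^2)\,q. \tag{11}$$

We set

$$b(m)=b[\xi_m],\qquad s(m)=-\frac1{2\beta}\log(1-m^2),\qquad\varphi(m)=b(m)+s(m), \tag{12}$$

with $s\equiv0$ when $\beta=\infty$. The function $\varphi$ is the TAP correction of [10]. We write $b_\infty$ for $b$ at $\beta=\infty$, and $f_0=b(0)=\varphi(0)$ for the limiting zero-field free energy.

The mixture $\xi_m$ has no linear term, so the latitude behaves as a model in zero field. The replica symmetric expression of (1) for this model is

$$G_m(k,q)=-\frac{\beta k}2\big[\xi_m(1)+(k-1)\xi_m(q)\big]-\frac{k-1}{2\beta}\log(1-q)-\frac1{2\beta}\log\big[1-(1-k)q\big].$$

The following facts are proved in Appendix A. The first says that Rammal's construction is exact on every latitude.

**Lemma 1.** (i) *For $\beta<\infty$,*

$$b(m)=\sup_{0<k\le1,\ 0\le q<1}G_m(k,q)/k. \tag{13}$$

(ii) *For $\beta\le\infty$, $b$ is even and continuous, and non-decreasing on $[0,1]$. Moreover $b(1)=0$ and $b(m)\le f_0+Cm^2$.*

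(iii) $\ \tfrac12pE_\infty|m|^{p-2}(1-m^2)\le-b_\infty(m)\le\tfrac12pE_\infty(1-m^2)$.

Let $B(e,m)$ be the value of $F$ on the restriction of $u$ to the latitude $m$ around $e$. A rotation within distance $|e-e'|$ of the identity maps $e$ to $e'$. Therefore, on $\mathcal G$,

$$|B(e,m)-B(e',m')|\le C\big(|e-e'|+|m-m'|^{1/2}\big). \tag{14}$$

The same continuity in $m$ holds for $F[\pm R_{e,m}]$. Under the uniform measure, $e\cdot x$ has density proportional to $(1-m^2)^{(N-3)/2}$. Laplace's method and (14) then give, on $\mathcal G$ and uniformly in $e$,

$$f_N(e)=\min_{|m|\le1}\big[B(e,m)-hm+s(m)\big]+o(1). \tag{15}$$

### B. Very large deviations and a bound for all directions

To control exponentially many directions at once, we use the zero-field very large deviations on each latitude. For ground states, a stronger form of the next lemma is proved in [7], and for a related use of convexity see [17]. The variance bound follows the Hermite method of [18].

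**Lemma 2.** *Let $\beta<\infty$, and let $V$ be as in (7) with $\xi(q)=\sum_{\ell=2}^pa_\ell q^\ell$. For every $\varepsilon>0$,*

$$N^{-1}\log\mathbb P\big(F[V]>b[\xi]+\varepsilon\big)\to-\infty.$$

*Proof.* Write $X=-\beta NF[V]=\log\int\exp\big(\sum_Ic_IJ_I\tau_I\big)d\tau$. Here $I$ runs over index tuples of lengths $2,\dots,p$, $\tau_I=\prod_{i\in I}\tau_i$, and $c_I=\beta\sqrt{Na_{|I|}}$. Since $X$ is convex in the $J_I$, by (8) it suffices to show that $\operatorname{Var}X=o(N)$.

The Hermite expansion gives $\operatorname{Var}X=\sum_{d\ge1}w_d$, where

$$w_d=\frac1{d!}\sum_{I_1,\dots,I_d}\big(\mathbb E\,\partial_{I_1}\cdots\partial_{I_d}X\big)^2,\qquad\sum_{d\ge1}d\,w_d=\mathbb E|\nabla X|^2\le\beta^2\xi(1)N.$$

The derivative equals $\prod_jc_{I_j}$ times the joint Gibbs cumulant of $\tau_{I_1},\dots,\tau_{I_d}$. Put $M=\sum_j|I_j|\ge2d$. The disorder average of the Gibbs measure is uniform. By Hölder's inequality, the expected cumulant is therefore at most $C_d\int|\tau_1|^Md\tau\le C_d'N^{-M/2}$ in absolute value.

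The law is invariant under each reflection $\tau_i\to-\tau_i$. So the expected cumulant vanishes unless every index occurs an even number of times, which leaves $O(N^{M/2})$ choices of indices. These contribute $O(N^dN^{-M}N^{M/2})=O(1)$ to $w_d$. Thus $\operatorname{Var}X\le O_D(1)+\beta^2\xi(1)N/D$ for every fixed $D$. ∎

**Proposition 1.** *For $\beta\le\infty$ and $\varepsilon>0$, w.h.p.*

$$B(e,m)\le m^pu(e)+b(m)+\varepsilon\qquad\text{for all }e\in S,\ |m|\le1.$$

*Proof.* Let $\beta<\infty$. Take $e$ in a $\delta$-net of $S$ and $m$ in a finite grid of mesh $\delta^2$. Let $\Sigma$ be the unit sphere of $\{e,g_e\}^\perp$, on which the linear term of (9) vanishes. Since $R_e$ is independent of $g_e$, Lemma 2 applies to $R_{e,m}|_\Sigma$ conditionally on $g_e$. By a union bound, w.h.p.

$$F[R_{e,m}|_\Sigma]\le b(m)+\varepsilon/2$$

for all pairs $(e,m)$ in the net and grid.

For a uniform unit vector $\tau\perp e$, the normalized projection $\tau'$ onto $\Sigma$ is uniform and independent of $\tau\cdot g_e/|g_e|$. For large $N$, this component is at most $\delta$ in absolute value with probability at least $1/2$, and then $|\tau-\tau'|\le2\delta$. Hence, on $\mathcal G$,

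$$B(e,m)\le m^pu(e)+F[R_{e,m}|_\Sigma]+C\delta+\frac{\log2}{\beta N}.$$

For small $\delta$, (14) extends the bound to all $(e,m)$. The case $\beta=\infty$ follows from $F_\infty\le F_\beta$, because $b\to b_\infty$ uniformly by (5). ∎

### C. The neighborhood of the highest points

We now show that Proposition 1 is saturated at the top of the landscape. Call $e$ *$\varepsilon$-regular* at $\beta$ if $|F_\beta[\pm R_{e,m}]-b(m)|\le\varepsilon$ for all $m$ and both signs. The highest critical points are too few for any of them to be irregular. This use of the Kac–Rice formula is borrowed from [11].

**Lemma 3.** *For $\beta\le\infty$ and $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., every critical point with $u(e)\ge E_0-\eta$ is $\varepsilon$-regular.*

*Proof.* For a sufficiently fine finite grid of values of $m$, irregularity on $\mathcal G$ implies the event $D_e$ that $|F[\pm R_{e,m}]-b(m)|>\varepsilon/2$ for some grid point and sign. This event depends only on $R_e$. By concentration, $\mathbb P(D_e)\le e^{-2cN}$ for large $N$, with $c=c(\varepsilon)>0$.

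The spherical Hessian at $e$ is $Q-pu(e)I$, where $Q$ is determined by $R_e$. It is a GOE matrix with off-diagonal variance $p(p-1)/N$, so its limiting spectral law is $\rho$. Let $\mathcal N$ count the critical points at which $|u(e)-E_0|\le\eta$ and $D_e$ occurs. The Kac–Rice formula [19] and the independence in (9) give

$$\mathbb E\mathcal N=\frac{2\pi^{N/2}}{\Gamma(N/2)}\Big(\frac N{2\pi p}\Big)^{\frac{N-1}2}\sqrt{\frac N{2\pi}}\int_{E_0-\eta}^{E_0+\eta}e^{-NE^2/2}\,\mathbb E\big[|\det(Q-pE)|\,\mathbf 1_{D_e}\big]\,dE. \tag{16}$$

Take $\eta\le(E_0-E_\infty)/2$, and put $\kappa=p(E_0-E_\infty)/2$ and $\ell_E(\lambda)=\log\max(|pE-\lambda|,\kappa)$. This function is $1/\kappa$-Lipschitz, dominates $\log|pE-\lambda|$, and equals it on the support of $\rho$. Thus $\operatorname{tr}\ell_E(Q)$ is a $C$-Lipschitz function of the underlying standard Gaussians. Uniformly in $E$,

$$\mathbb E\det(Q-pE)^2\le e^{2\mathbb E\operatorname{tr}\ell_E(Q)+C}=\exp\Big(2N\int\log|pE-\lambda|\,\rho(d\lambda)+o(N)\Big).$$

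The Cauchy–Schwarz inequality in (16) now yields

$$N^{-1}\log\mathbb E\mathcal N\le\max_{|E-E_0|\le\eta}\Theta(E)-c+o(1).$$

The right side is negative for small $\eta$, since $\Theta(E_0)=0$. Finally, $\max u\le E_0+\eta$ w.h.p. ∎

**Proposition 2.** *For $\beta\le\infty$ and $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., every $e\in S$ with $u(e)\ge E_0-\eta$ satisfies*

$$B(e,m)\ge E_0m^p+b(m)-\varepsilon\qquad\text{for all }|m|\le1.$$

*Proof.* We show that $e$ is close to a regular critical point. Put $m_r=\cos r$. By Lemma 1(iii),

$$E_0m_r^p-b_\infty(m_r)\le E_0-\tfrac p2(E_0-E_\infty)r^2+O(r^4).$$

Fix $r$ so small that the left side equals $E_0-3\gamma$ with $\gamma>0$, and that $Cr<\varepsilon/2$ for the constant in (14). Choose $\eta<\min(\gamma,\varepsilon/4)$ such that Lemma 3 holds with precision $\min(\gamma,\varepsilon/4)$, both at $\beta$ and at $\infty$.

Let $e'$ maximize $u$ on the connected component of $\{u\ge E_0-\eta\}$ containing $e$. Then $g_{e'}=0$, so $e'$ is regular. On the latitude $m_r$ around $e'$ we have

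$$u\le m_r^pu(e')-F_\infty[-R_{e',m_r}]\le E_0-3\gamma+\eta+\gamma<E_0-\eta.$$

The component does not meet this latitude, so $|e-e'|\le r$. It remains to combine (14) with the identity $B(e',m)=m^pu(e')+F[R_{e',m}]$. ∎

## III. Extremal directions of the magnetic field

### A. Hard and easy axes

Define

$$\Phi(E)=\min_{0\le m\le1}\big[Em^p-hm+\varphi(m)\big], \tag{17}$$

so that (2) reads $f_{\rm hard}=\Phi(E_0)$ and $f_{\rm easy}=\Phi(-E_0)$. For the easy axis we need one more estimate, a form of Subag's TAP bound [10] that is uniform in the field direction. It is proved in Appendix B.

**Proposition 3.** *For $\beta\le\infty$ and $\varepsilon>0$, the following holds w.h.p. For every $e\in S$ there are $e'\in S$ and $m\in[0,1]$ with*

$$f_N(e)\ge m^pu(e')-hm\,e\cdot e'+\varphi(m)-\varepsilon.$$

**Theorem 1.** *Let $p\ge3$, $\beta\in(0,\infty]$ and $h>0$. With all limits taken in probability,*

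$$\max_{e\in S}f_N(e)\to f_{\rm hard},\qquad\min_{e\in S}f_N(e)\to f_{\rm easy}.$$

*Moreover, for any directions $e_N$, which may depend on the sample:*

* *$f_N(e_N)\to f_{\rm hard}$ if and only if $u(e_N)\to E_0$;*
* *$f_N(e_N)\to f_{\rm easy}$ if and only if $u(e_N)\to-E_0$.*

*Proof.* The function $\Phi$ is 1-Lipschitz. By Lemma 1(ii), the bracket in (17) is smaller than $f_0$ for small $m>0$. Hence $\Phi(E)<f_0$, and every minimizer $m_*$ is positive. For $E'<E$ we have $\Phi(E')\le\Phi(E)-(E-E')m_*^p$, so $\Phi$ is strictly increasing.

Proposition 1 and (15) show that, for every $\varepsilon>0$, w.h.p.

$$f_N(e)\le\Phi(u(e))+\varepsilon\qquad\text{for all }e\in S. \tag{18}$$

This bound is also valid for $h=0$. Applying it in that case to the minimizer of $u$ gives

$$\varphi(m)-E_0|m|^p\ge f_0\qquad\text{for all }|m|\le1. \tag{19}$$

*Hard axis.* By (18), $\max f_N\le\Phi(E_0)+o(1)$. By strict monotonicity, $f_N(e_N)\to\Phi(E_0)$ forces $u(e_N)\to E_0$. Conversely, if $u(e_N)\to E_0$, then Proposition 2 and (15) give

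$$f_N(e_N)\ge\min_{|m|\le1}\big[E_0m^p-hm+\varphi(m)\big]-o(1).$$

For $m<0$ the bracket is at least $f_0>\Phi(E_0)$, by (19), whatever the parity of $p$. The minimum is therefore $\Phi(E_0)$. Taking for $e_N$ a maximizer of $u$ gives the limit of $\max f_N$.

*Easy axis.* If $u(e_N)\to-E_0$, then (18) gives $f_N(e_N)\le\Phi(-E_0)+o(1)$. In the other direction, Proposition 3 can be written as

$$f_N(e)\ge\big[-E_0m^p-hm+\varphi(m)\big]+m^p\big(u(e')+E_0\big)+hm(1-e\cdot e')-o(1).$$

The bracket is at least $\Phi(-E_0)$, and the next two terms are at least $-o(1)$. This gives the limit of $\min f_N$ and the "if" statement.

If $f_N(e_N)\to\Phi(-E_0)$, the bracket tends to its minimum, so $m$ stays away from zero. Then $u(e')\to-E_0$ and $e_N\cdot e'\to1$. On $\mathcal G$ this implies $u(e_N)\to-E_0$. ∎

### B. Comparison with the rate function

Theorem 1 identifies the part of the ensemble deviations that can be seen in one sample.

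* Values outside $[f_{\rm easy},f_{\rm hard}]$ occur, w.h.p., in no direction.

* Every $y\in(f_{\rm easy},f_{\rm hard})$ occurs w.h.p., since $f_N$ is continuous. As $f_N$ is $h$-Lipschitz, the directions with $|f_N(e)-y|\le\delta$ have measure at least $(\delta/3h)^N$, for $\delta\le h$. By rotation invariance, a fixed direction has this property with probability at least $\frac12(\delta/3h)^N$ for large $N$. On this interval, deviations in a field are thus at most exponentially rare, as predicted in [1].

* The ensemble goes strictly further, still at exponential cost. For fixed $e$, the event $\{|u(e)-E|\le\delta,\ |g_e|\le\delta\}$ has probability $e^{-O(N)}$ and is independent of $R_e$. Given this event, $f_N(e)$ is w.h.p. within $3\delta$ of $\min_{|m|\le1}[Em^p-hm+\varphi(m)]$. For $E=-E_0-\eta$ this minimum is below $f_{\rm easy}$. For $E=E_0+\eta$ it is at least $\min\{\Phi(E),f_0-\eta\}$ by (19), which exceeds $f_{\rm hard}$ for small $\eta>0$.

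### C. Weak fields

Let $f_{\rm typ}$ be the limit of $f_N(e)$ for a fixed direction. The hard axis is invisible in the linear response and first appears at order $p$.

**Theorem 2.** *Let $p\ge3$ and $\beta<\infty$. There is $\chi\in(0,\beta]$ such that, as $h\to0$,*

$$f_{\rm typ}=f_0-\tfrac12\chi h^2+o(h^2),\qquad f_{\rm hard}-f_{\rm typ}=E_0(\chi h)^p\,(1+o(1)).$$

*Proof.* For fixed $e$ we have $u(e)\to0$, while the linear term of (9) survives. By (15) and concentration,

$$f_{\rm typ}=\min_{0\le m\le1}[\tilde\varphi(m)-hm],$$

where $\tilde\varphi$ is defined as $\varphi$ with $\xi_m$ replaced by $\tilde\xi_m(q)=\xi_m(q)+pm^{2p-2}(1-m^2)q$.

Formula (7) gives $|b[\xi]-b[\xi']|\le\beta\sup_{[0,1]}|\xi-\xi'|$. Hence $\tilde\varphi=\varphi+O(m^{2p-2})$. By the monotonicity shown in Appendix A, both $\varphi$ and $\tilde\varphi$ are at least $f_0+m^2/2\beta$.

Next, $\xi_m(q)=q^p+m^2pq^{p-1}(1-q)+O(m^4)$. Evaluated at $q^p+t\,pq^{p-1}(1-q)$, the right side of (7) is a finite infimum of affine functions of $t\in\mathbb R$. It is concave, so it has a right derivative at $t=0$. Therefore

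$$\varphi(m)=f_0+\frac{m^2}{2\chi}+o(m^2)$$

for some $\chi\in(0,\beta]$, and the same holds for $\tilde\varphi$.

The minimizers in the formulas for $f_{\rm hard}$ and $f_{\rm typ}$ satisfy $m^2/2\beta\le hm$. On this range both objectives equal $f_0+m^2/2\chi-hm+o(h^2)$. This gives the first claim, and shows that both minimizers are $\chi h(1+o(1))$.

The difference of the objectives is $E_0m^p+O(m^{2p-2})$, and $2p-2>p$. The difference of the minima lies between its values at the two minimizers, which proves the second claim. ∎

### D. Zero temperature

At $\beta=\infty$, a strong field along the hard axis forces the system onto the top of its own landscape. The threshold is explicit, and above it Theorem 1 becomes an identity at finite $N$.

**Theorem 3.** *Let $p\ge3$, $\beta=\infty$ and $h_*=p(E_0+E_\infty)$. Then $f_{\rm hard}=E_0-h$ if and only if $h\ge h_*$. If $h>h_*$, then w.h.p.*

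$$\max_{e\in S}f_N(e)=\max_{x\in S}u(x)-h,$$

*and the maximizers of $f_N$ are exactly the maximizers of $u$.*

*Proof.* By Lemma 1(iii),

$$E_0(1-m^p)-b_\infty(m)\le h_*(1-m),\qquad|m|\le1, \tag{20}$$

and the ratio of the two sides tends to one as $m\to1$. Inserting this in (17) proves the first claim.

Let $h>h_*$ and let $e$ maximize $u$. For a point $x$ at angle $\theta$ along any geodesic from $e$, put

$$D(\theta)=u(x)-u(e)+h(1-\cos\theta).$$

By Proposition 2 and (20), w.h.p. $D(\theta)\ge(h-h_*)(1-\cos\theta)-2\varepsilon$ on all geodesics. Since $g_e=0$, on $\mathcal G$ we also have $|D(\theta)-a\theta^2|\le C\theta^3$, with $a$ depending on the geodesic.

Choose $\theta_0\le1$ with $12C\theta_0<h-h_*$, and then $\varepsilon<(h-h_*)\theta_0^2/12$. The first bound gives $D(\theta)\ge(h-h_*)\theta_0^2/6$ for $\theta\ge\theta_0$. The second, used at $\theta_0$ and at $\theta$, gives

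$$D(\theta)/\theta^2\ge(h-h_*)/6-2C\theta_0>0\qquad\text{for }0<\theta\le\theta_0.$$

Thus $f_N(e)=u(e)-h$. For every other direction $e'$, the trial configuration $x=e'$ gives $f_N(e')\le u(e')-h$. ∎

For $p=3$, $E_0\approx1.657$ and $h_*\approx9.87$. For $h>h_*$, the theorem of Subag and Zeitouni [20] on the extremes of $H_p$ implies that $N\max_ef_N(e)$, suitably centered, has a Gumbel limit.

The same estimates answer a geometrical question: how far can a configuration be from all those below a given energy? By Lemma 1, $E_0m^p+b_\infty(m)$ increases continuously and strictly from $-E_0$ to $E_0$ on $[0,1]$. Let $m_E$ be the point where it equals $E$.

**Theorem 4.** *For $p\ge3$ and $|E|<E_0$, the largest geodesic distance from a point of $S$ to the set $\{u\le E\}$ converges in probability to $\arccos m_E$. It is asymptotically attained at the maximizers of $u$.*

*Proof.* Fix $m\in(0,m_E)$. By Proposition 1 at $\beta=\infty$, w.h.p. the latitude $m$ around every point of $S$ meets $\{u\le E\}$. Now fix $m\in(m_E,1)$. By Proposition 2, w.h.p. no latitude $m'\ge m$ around a maximizer of $u$ meets this set. ∎

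For $E=0$, this gives the radius of the largest cap on which the random polynomial $u$ is positive.

## IV. Discussion

We determined the range of free energies that a typical sample of the pure spherical model shows when a field is rotated. Its two ends are given by one function, evaluated at the two ends of the zero-field energy range. The extremal directions can be chosen independently of temperature and field strength. In particular, finding an approximate hard axis is equivalent to approximately maximizing the Hamiltonian.

It was asked in [1] whether Rammal's construction extends to non-zero field. We have not answered this for $G(k)$. For the extremal directions, however, the construction is exact once it is applied at fixed magnetization, because the random field on each latitude is then absent.

Three questions remain open. The first is the exact exponential volume of the directions with a given free energy between $f_{\rm easy}$ and $f_{\rm hard}$. The second concerns mixed models, where the direction of highest energy can change with the radius, so that one direction need not be optimal on all latitudes. The third concerns the Hamiltonian with distinct indices. There a coordinate axis is a critical point of zero energy, and for $p\ge4$ its latitudes carry weaker disorder than (11). Localized fields may then compete with the highest points.

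## Appendix A: Rammal construction on a latitude

We prove Lemma 1.

(i) The case $|m|=1$ is immediate, so let $|m|<1$. We use the convexity argument of [14]. Since

$$\xi_m''(q)=p(p-1)(1-m^2)^2\big(m^2+(1-m^2)q\big)^{p-2},$$

the function $(\beta^2\xi_m'')^{-1/2}$ is strictly convex on $(0,1)$, while $\hat\nu$ is concave. Now $\Gamma''$ has the sign of the strictly concave function $\hat\nu-(\beta^2\xi_m'')^{-1/2}$. Hence $\Gamma$ is strictly concave, then strictly convex, then strictly concave, where some of these pieces may be empty.

Since $\Gamma'(0)=0$, it has at most one maximizer besides $0$. The optimal measure is therefore of the form $k\delta_0+(1-k)\delta_q$. For this measure the functional in (7) equals $-\beta G_m(k,q)/k$, with $k=0$ understood as a limit. This proves (13).

(ii) Evenness and $b(1)=0$ are clear. Continuity follows from the uniform Hölder continuity of $m\mapsto\mathbb EF[R_{e,m}]$. With $z=1-m^2$ and $a=1-q\in[0,1]$,

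$$\xi_m(1)-\xi_m(q)=1-(1-za)^p-p(1-z)^{p-1}za.$$

Its derivative in $z$ is

$$pa\big[(1-za)^{p-1}-(1-z)^{p-1}+(p-1)z(1-z)^{p-2}\big]\ge0.$$

By (7), $b$ is non-decreasing in $|m|$, and this passes to $\beta=\infty$. The same argument applies to $\tilde\xi_m$, whose increments are $1-(1-za)^p$.

By Jensen's inequality, deleting from $R_{e,m}$ the independent terms of degree less than $p$ can only increase $\mathbb EF$. What remains is $(1-m^2)^{p/2}$ times a pure $p$-spin field, whose expected supremum norm is bounded. Hence $b(m)\le f_0+Cm^2$.

(iii) Keep instead only the quadratic term. The position of the GOE spectral edge gives

$$-b_\infty(m)\ge\sqrt{p(p-1)}\,|m|^{p-2}(1-m^2).$$

For the upper bound, note that $\xi_m(1)-\xi_m(q)\le\xi_m'(1)(1-q)$ on $[-1,1]$. Sudakov–Fernique comparison with a linear field gives $-b_\infty(m)\le\sqrt{\xi_m'(1)}$. Finally,

$$\xi_m'(1)=p(1-m^2)(1-m^{2p-2})\le p(p-1)(1-m^2)^2,$$

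and $\sqrt{p(p-1)}=pE_\infty/2$. ∎

## Appendix B: A TAP bound for all field directions

We prove Proposition 3. For $\beta=\infty$, take $m=1$ and let $e'$ be the minimizing configuration. Now let $\beta<\infty$, fix a small $\delta>0$, and put $K=\lceil1/\delta\rceil$. We first move the field slightly so as to select a single state, and then use the many-replica concentration of [10].

*Selecting a state.* For $y\in\mathbb R^N$ let $\Lambda(y)=-F[x\mapsto u(x)-y\cdot x]$. Given $e$, choose $y$ to maximize $\Lambda(y)-|y-he|^2/2\delta$. Then $f_N(e)\ge-\Lambda(y)$.

Write the mean of the Gibbs measure in the field $y$ as $me'$, with $m\ge0$ and $e'\in S$. The first- and second-order conditions at $y$ give

$$|y-he|\le\delta,\qquad\|\operatorname{Cov}(x)\|\le(\beta N\delta)^{-1}.$$

For independent replicas $x^1,\dots,x^K$ from this measure, the variables $e'\cdot x^a$, $y\cdot x^a$ and $x^a\cdot x^b$ ($a\ne b$) thus have variances $O(1/N\delta)$. For large $N$, uniformly in $e$ and in the sample, two conditions then hold together with Gibbs probability at least $1/2$. First, $y\cdot x^a\le m\,y\cdot e'+\delta$ for all $a$. Second, the replicas lie in

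$$A(e',m,\delta)=\big\{|e'\cdot x^a-m|\le\delta\ \text{ for all }a,\quad|x^a\cdot x^b-m^2|\le\delta\ \text{ for all }a\ne b\big\}.$$

Define $T(A,V)=-(\beta NK)^{-1}\log\int_A\exp\big(-\beta N\sum_aV(x^a)\big)$. We obtain

$$f_N(e)\ge T\big(A(e',m,\delta),u\big)-hm\,e\cdot e'-2\delta-o(1). \tag{B1}$$

Replace $e'$ and $m$ by nearest points of fixed $\delta$-nets of $S$ and $[0,1]$, keeping the same names. The old set is contained in $A=A(e',m,3\delta)$, so (B1) holds with this set and an additional error $C\delta$.

*Concentration at a net point.* On $A$, the components orthogonal to $e'$ satisfy $|x^a_\perp\cdot x^b_\perp|\le9\delta$ for $a\neq b$. Hence $|K^{-1}\sum_ax^a_\perp|^2\le10\delta$. By (9), on $\mathcal G$,

$$T(A,u)\ge m^pu(e')+T(A,R_{e'})-C\sqrt\delta. \tag{B2}$$

By (10), $K^{-1}\sum_aR_{e'}(x^a)$ has variance at most $C\delta/N$ on $A$. Gaussian concentration gives

$$\mathbb P\big(T(A,R_{e'})<\mathbb E\,T(A,R_{e'})-\delta^{1/4}\big)\le e^{-N/(C\sqrt\delta)}.$$

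There are at most $(3/\delta)^{N+1}$ net points. For small $\delta$, a union bound shows that w.h.p. this event occurs at none of them. Sets $A$ of measure zero cannot arise in (B1) and are ignored.

*The mean.* Dropping the constraints between replicas gives

$$T(A,R_{e'})\ge-\frac1{\beta N}\log\int_{|e'\cdot x-m|\le3\delta}e^{-\beta NR_{e'}(x)}\,dx.$$

As in (15), the right side converges in probability to the minimum of $\varphi$ over $[m-3\delta,m+3\delta]\cap[-1,1]$. It also converges in mean, since $\sup|R_{e'}|$ is bounded in $L^2$. Its law does not depend on $e'$. By Lemma 1(ii), the minimum equals $\varphi(t)$ with $t=\max(m-3\delta,0)$.

Combining this with (B1) and (B2), w.h.p. and for all $e$,

$$f_N(e)\ge t^pu(e')-ht\,e\cdot e'+\varphi(t)-C\delta^{1/4}.$$

Choosing $\delta$ small completes the proof. ∎
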